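# Coherent and Monotone Robust Elicitable Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust elicitable functional (REF) is the prediction that minimises the largest expected score over an uncertainty set of probability measures. It was proposed as an alternative to worst-case risk measures, which raises the question of when it obeys the axioms of a risk measure. We determine all coherent REFs, for every convex weakly compact uncertainty set on an atomless space and every scoring function satisfying a local smoothness condition. They are the worst-case mean and, when the uncertainty set is the core of a 2-alternating capacity, the worst-case expectiles. This extends to model uncertainty the characterisation of expectiles as the coherent elicitable risk measures, and it needs no law invariance. The same uncertainty sets are exactly those for which all robust quantiles are monotone. For a Kullback-Leibler ball, the only coherent REF is the entropic Value-at-Risk, and the robust mean, Value-at-Risk and expectile built from homogeneous scores can decrease when the loss increases.

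## 1. Introduction

A risk measure that sets capital should charge more for a larger loss and should reward diversification. Together with translation invariance and positive homogeneity, these requirements define coherence (Artzner et al. 1999). When the probabilistic model is only known to lie in a set $\mathcal Q$, the usual way to retain them is to take the worst case. If the risk measure is elicited by a scoring function $S$ (Gneiting 2011), its worst case at a loss $Y$ is

$$\sup_{Q\in\mathcal Q}\ \operatorname*{argmin}_{z}\ \mathbb E^Q[S(z,Y)].\tag{1}$$

Miao and Pesenti (2024) reverse the two operations and introduce the robust elicitable functional (REF)

$$\overline R^S(Y):=\operatorname*{argmin}_{z}\ \sup_{Q\in\mathcal Q}\ \mathbb E^Q[S(z,Y)],\tag{2}$$

with $\mathcal Q$ a Kullback-Leibler (KL) ball. They give conditions on $S$ under which (2) is translation invariant and positively homogeneous. The other two axioms, monotonicity and convexity, are the subject of this paper.

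Without uncertainty, the coherent elicitable risk measures are the expectiles $e_\tau$ with $\tau\ge\frac12$, see Weber (2006), Bellini and Bignozzi (2015), Ziegel (2016), and Delbaen et al. (2016). That result starts from the linearity of the expected score in the distribution, which forces convex level sets. The objective in (2) has no such linearity, and the REF need not even be law invariant.

Our main result, Theorem 1, is the corresponding characterisation under uncertainty. A coherent risk measure is the REF of a regular scoring function if and only if it equals

$$\sup_{Q\in\mathcal Q}e^Q_\tau,\qquad\text{where }\tau=\tfrac12,\ \text{ or }\ \tau\in(\tfrac12,1)\text{ and }\mathcal Q\text{ is 2-alternating}.$$

The 2-alternating sets are those for which Huber and Strassen (1973) construct least favourable distributions in robust testing. Thus (2) is coherent only when it is a worst-case risk measure of the form (1), and for a divergence ball with a strictly convex generator only the worst-case mean remains. Theorem 2 shows that the same class of sets governs monotonicity alone.

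The saddle points of (2) are studied by Grünwald and Dawid (2004). Bailie and Derr (2025) regard (2) as a function of the set $\mathcal Q$ and give necessary conditions, and a sufficient condition, for such a function to be elicitable. Neither work considers the axioms of risk measures. Coherence has been established for particular constructions: generalised quantiles (Bellini et al. 2014), their rank-dependent versions (Mao and Cai 2018), and expectiles with a transport penalty (Li and Tian 2023). Worst-case quantiles of the form (1) are treated by Liu et al. (2024). The new content of Theorem 1 is necessity, where neither the form of the score nor that of the uncertainty set is prescribed.

Section 2 fixes the setting. Section 3 proves the characterisation of coherent REFs, and Section 4 treats monotonicity. In Section 5 we apply both results to KL balls and describe the smallest enlargement of such a ball that restores monotonicity.

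## 2. Uncertainty sets and robust elicitable functionals

This section collects notation and introduces the class of uncertainty sets that appears in both theorems.

### 2.1. Robust elicitable functionals

Let $(\Omega,\mathfrak F,\mathbb P)$ be atomless, and let $\mathcal L^\infty$ be the space of bounded random variables, interpreted as losses. We write $x_\pm:=\max(\pm x,0)$. A map $R:\mathcal L^\infty\to\mathbb R$ is **coherent** if it is monotone, convex, positively homogeneous and translation invariant, the last meaning $R(Y+c)=R(Y)+c$.

**Definition 1 (Uncertainty set).** An uncertainty set is a non-empty convex set $\mathcal Q$ of probability measures $Q\ll\mathbb P$ whose densities form a weakly compact subset of $L^1(\mathbb P)$.

KL balls are examples, as are convex hulls of finitely many models. We fix $\mathcal Q$ and put

$$\rho(X):=\max_{Q\in\mathcal Q}\mathbb E^Q[X],\qquad \nu(A):=\rho(\mathbb 1_A).$$

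The set of maximisers is denoted by $\partial\rho(X)$. The densities are uniformly integrable, so $\rho(|X_n-X|)\to0$ whenever $X_n\to X$ boundedly in probability. We call two events close if their symmetric difference has small probability. In this sense $\nu$ is continuous.

**Definition 2 (Robust elicitable functional).** Let $\mathsf A$ be an interval and let the scoring function $S:\mathsf A^2\to\mathbb R$ be measurable and locally bounded. For $Y$ with values in a compact subset of $\mathsf A$, set

$$G_Y(z):=\rho\big(S(z,Y)\big),\qquad \overline R^S(Y):=\operatorname*{argmin}_{z\in\mathsf A}G_Y(z).$$

Adding a constant to $S$ does not change the REF, so we do not insist on $S\ge0$. Adding a function of $y$ may change it, unless $\mathcal Q$ is a singleton.

**Definition 3 (Regular score).** Let $I\subseteq\mathsf A$ be a non-degenerate compact interval. The score $S$ is **regular on $I$** if it is continuous on $I^2$ and, at interior points $(z,y)$ with $z\ne y$, it is twice continuously differentiable with $\partial_zS(z,y)\neq0$.

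A single interval, however short, will suffice. The homogeneous scores for means, quantiles and expectiles (Nolde and Ziegel 2017) are regular on every compact subinterval of $(0,\infty)$.

For $\tau\in(0,1)$, let $v_\tau(x):=\frac{\tau}{1-\tau}x_+-x_-$. The expectile $e^Q_\tau(Y)$ is the zero of $z\mapsto\mathbb E^Q[v_\tau(Y-z)]$. Hence the **worst-case expectile** $\overline e_\tau(Y):=\sup_{Q\in\mathcal Q}e^Q_\tau(Y)$ is the zero of the strictly decreasing function $z\mapsto\rho(v_\tau(Y-z))$. We have $\overline e_{1/2}=\rho$. For $\tau\ge\frac12$, $\overline e_\tau$ is a supremum of coherent risk measures (Bellini et al. 2014) and is therefore coherent.

### 2.2. Two-alternating uncertainty sets

A **chain** is a finite sequence of events $A_1\supseteq\dots\supseteq A_k$. It is **attained** if a single $Q\in\mathcal Q$ satisfies $Q(A_j)=\nu(A_j)$ for all $j$. Equivalently,

$$\rho\Big(\sum_j\mathbb 1_{A_j}\Big)=\sum_j\nu(A_j).\tag{3}$$

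We call the chain **interior** if $\nu(A_k)>0$ and $\nu(A_1)<1$.

**Definition 4 (2-alternating set).** The set $\mathcal Q$ is **2-alternating** if every chain is attained.

In that case the chain $A\cup B\supseteq A\cap B$ gives $\nu(A\cup B)+\nu(A\cap B)\le\nu(A)+\nu(B)$, so $\nu$ is submodular, and $\rho$ is its Choquet integral. The definition thus agrees with the usual one, that $\mathcal Q$ is the set of all probabilities dominated by a submodular capacity (Föllmer and Schied 2016, Theorem 4.94). An example is $\{Q: Q\le g\circ\mathbb P\}$ for a continuous concave distortion $g$.

**Lemma 1.** *If $\mathcal Q$ is not 2-alternating, then one of the shortest non-attained chains is interior. Every chain of the same length that is close enough to it is also interior and not attained.*

*Proof.* By (3) and continuity, both properties persist under small perturbations. Let $A_1\supseteq\dots\supseteq A_k$ be a shortest non-attained chain, so $k\ge2$. We have $\nu(A_k)>0$, since otherwise $A_k$ could be dropped. We have $\nu(A_2)<1$, since otherwise $A_1$ could be dropped.

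If $\nu(A_1)=1$, shrink $A_1$ continuously towards $A_2$. As long as the shrunken event $A_1'$ has $\nu(A_1')=1$, the chain is not attained, because $Q(A_1')=1$ implies $Q(A_1)=1$. Stop slightly after the last such event. ∎

## 3. Coherent robust elicitable functionals

We first exhibit the coherent REFs and then show that there are no others.

**Proposition 1 (Worst-case expectiles).** *Let $\tau=\frac12$, or let $\tau\in(\frac12,1)$ and let $\mathcal Q$ be 2-alternating. Then $\overline e_\tau$ is the REF of*

$$S_\tau(z,y):=\int_z^\infty e^{-\xi}\,v_\tau(y-\xi)\,d\xi,\qquad z,y\in\mathbb R.$$

*This score is strictly consistent for $e_\tau$ and regular on every interval.*

*Proof.* The score is continuous, smooth off the diagonal, and satisfies $\partial_zS_\tau=-e^{-z}v_\tau(y-z)$. This gives the last sentence.

Both $S_\tau(z,y)$ and $v_\tau(y-z)$ increase in $y$. We claim that one $Q_Y\in\mathcal Q$ maximises the expectations of $S_\tau(z,Y)$ and $v_\tau(Y-z)$ for all $z$. If $\tau=\frac12$, both functions are affine in $y$, and any $Q_Y\in\partial\rho(Y)$ will do. If $\mathcal Q$ is 2-alternating, compactness gives $Q_Y$ with $Q_Y(Y>t)=\nu(Y>t)$ for all $t$.

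Therefore $G_Y'(z)=-e^{-z}\rho(v_\tau(Y-z))$. This is negative for $z<\overline e_\tau(Y)$ and positive for $z>\overline e_\tau(Y)$. ∎

For the converse we test the REF on losses with finitely many values. Two values determine the form of the score, three values determine its exponent, and longer chains determine the uncertainty set. Lemmas 2 to 8 are stated under the following assumption.

**Assumption 1.** The map $R:\mathcal L^\infty\to\mathbb R$ is monotone, translation invariant, positively homogeneous, and either convex or concave. The score $S$ is regular on $I$, and $R(Y)$ is the unique minimiser of $G_Y$ over $I$ for every $I$-valued $Y$.

We allow concave $R$ so that the assumption is preserved by the **reflection** that replaces $R(Y)$, $S(z,y)$ and $I$ by $-R(-Y)$, $S(-z,-y)$ and $-I$. It is also preserved when $I$ is shrunk.

The map $R$ is 1-Lipschitz in the supremum norm. It is also continuous under bounded convergence in probability. Indeed, after an affine change we may take $Y_n\to Y$ to be $I$-valued. Then $G_{Y_n}\to G_Y$ uniformly on $I$, and the unique minimisers converge.

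### 3.1. The form of the scoring function

The first lemma says that $R$ always reacts to some small event.

**Lemma 2.** *Let $0\le Z\le1$ and $0<R(Z)<1$. There are events $C$ of arbitrarily small probability such that setting $Z$ equal to $1$ on $C$, or equal to $0$ on $C$, changes $R(Z)$.*

*Proof.* Partition $\Omega$ into events $C_1,\dots,C_n$ of probability $1/n$. If $R$ is convex, put $Z_i:=Z+(1-Z)\mathbb 1_{C_i}$. Then

$$\tfrac1n\sum_iR(Z_i)\ge R\big((1-\tfrac1n)Z+\tfrac1n\big)>R(Z).$$

If $R$ is concave, put $Z_i:=Z-Z\mathbb 1_{C_i}$. Then $\frac1n\sum_iR(Z_i)\le(1-\frac1n)R(Z)<R(Z)$. ∎

When $Z$ is a convex combination of the indicators of a chain, the modification adds $C$ to all members of the chain or removes it from all of them.

**Lemma 3 (Form of the score).** *After shrinking $I$, and after either a possible reflection (if $\mathcal Q$ is not a singleton) or the addition of a multiple of $y$ to $S$ (if it is), we have*

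$$S(z,y)=a(y)+\int_z^yc(\xi)\,v(y-\xi)\,d\xi,\qquad v(x)=\beta x_+^\kappa-x_-^\kappa.\tag{4}$$

*Here $\beta,\kappa>0$, the function $c$ is positive and $C^1$, and $a$ is $C^2$ with $a'>0$. Moreover, for every event $A$, the number $h=R(\mathbb 1_A)$ solves*

$$\nu(A)\,v(1-h)+\big(1-\nu(A)\big)\,v(-h)=0.\tag{5}$$

*Proof.* **Part 1: losses with two values.** Fix $x<y$ in the interior of $I$. Put $H(z):=S(z,y)-S(z,x)$ and $\nu_*(A):=\min_{Q\in\mathcal Q}Q(A)$. The loss $x+(y-x)\mathbb 1_A$ has objective

$$G_A(z)=S(z,x)+\nu(A)H(z)_+-\nu_*(A)H(z)_-,$$

with unique minimiser $x+(y-x)R(\mathbb 1_A)$. Take increasing events $(A_\lambda)_{\lambda\in[0,1]}$ with $\mathbb P(A_\lambda)=\lambda$. The map $\lambda\mapsto R(\mathbb 1_{A_\lambda})$ is continuous, non-decreasing and onto $[0,1]$. So every $z\in[x,y]$ is the unique minimiser of some $G_A$.

Since $\rho$ is monotone, no pair $(S(z,x),S(z,y))$ with $z\in[x,y]$ can be componentwise below the pair of another such $z$. Hence $S(\cdot,x)$ and $S(\cdot,y)$ are injective on $[x,y]$. Their minima are at $x$ and $y$, so $\partial_zS(z,x)>0>\partial_zS(z,y)$ on $(x,y)$. Thus $H$ is strictly decreasing, and

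$$q(z):=\frac{\partial_zS(z,x)}{\partial_zS(z,x)-\partial_zS(z,y)}\in(0,1).$$

The derivative $G_A'(z)$ has the sign of $q(z)-\nu(A)$ where $H(z)>0$, and that of $q(z)-\nu_*(A)$ where $H(z)<0$. The first order conditions along $(A_\lambda)$ show that $q$ is non-decreasing on each of these two intervals. By continuity it is non-decreasing on $(x,y)$.

**Part 2: $H$ has no zero.** Let $\mathcal Q$ contain two measures $Q^1\ne Q^2$, and suppose that $H(z_*)=0$ with $z_*\in(x,y)$. By Lyapunov's theorem, the range of $(Q^1,Q^2)$ is convex. It contains $(0,0)$, $(1,1)$ and points on both sides of the diagonal, so $(q(z_*),q(z_*))$ lies in its interior. Hence some event $A$ satisfies $\nu_*(A)<q(z_*)<\nu(A)$.

For this event, and for all events close to it, the objective decreases on $(x,z_*)$ and increases on $(z_*,y)$. All these events have $R(\mathbb 1_A)=(z_*-x)/(y-x)$, which contradicts Lemma 2.

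Therefore $S(z,y)-S(z,x)$ has constant sign on the connected set $\{x<z<y\}$. After a reflection, if needed, the sign is positive. Letting $z\uparrow y$ gives

$$S(y,y)\ge S(y,x)>S(x,x).\tag{6}$$

**Part 3: the functional equation.** Whether or not $\mathcal Q$ is a singleton, we now have $G_A=S(\cdot,x)+\nu(A)H$ on $[x,y]$. If $R(\mathbb 1_A)=h\in(0,1)$, then $q(x+h(y-x))=\nu(A)$ for all $x<y$. Consequently the ratio

$$\frac{-\partial_zS(z,z+s)}{\partial_zS(z,z-s')},\qquad s,s'>0,$$

depends on $(z,s,s')$ only through $s/s'$. Differentiating along rays in $(s,s')$ shows that the elasticity of the numerator at $s$ equals that of the denominator at $s'$. Both elasticities are therefore one constant $\kappa$.

The ratio is then $\beta(s/s')^\kappa$, with $\beta>0$ and $\kappa$ independent of $z$. Thus $\partial_zS(z,y)=-c(z)v(y-z)$ with $c$ positive and $C^1$. As $q$ is non-decreasing, $\kappa\ge0$. If $\kappa=0$, then $q$ is constant and some $G_A$ is constant on $[x,y]$, contrary to uniqueness. So $\kappa>0$. Integration gives (4) with $a(y)=S(y,y)$, and minimising $G_A$ gives (5).

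Let $\Phi(x):=\int_0^xv$. The integral in (4) equals $c(z)\Phi(y-z)+\int_z^yc'(\xi)\Phi(y-\xi)\,d\xi$. This is $C^2$ in $y>z$, because $v'$ is locally integrable. Hence $a$ is $C^2$. If $\mathcal Q$ is not a singleton, (6) gives $a'>0$ on some subinterval. Otherwise we obtain this by adding a multiple of $y$. ∎

From now on $S$ has the form (4). Homogeneity of $R$ lets us read the first order condition at every small scale.

**Lemma 4 (Rescaled scores).** *There are $z_0$ in the interior of $I$ and $t_0>0$ such that the functions*

$$s_0(x):=x,\qquad s_t(x):=\frac{S(z_0,z_0+tx)-a(z_0)}{t\,a'(z_0)},\qquad |x|\le1,\quad 0<t\le t_0,$$

*have the following properties.*

i) *As $t\to0$, $s_t(x)=x+\gamma_tw(x)+o(\gamma_t)$ uniformly in $x$, where $0<\gamma_t\to0$ and $w$ is continuous. If $\kappa\ne1$, then $w$ is strictly convex or strictly concave.*

ii) *If $\kappa=1$, then $\gamma_t=t$ and $w(x)=w_+x_+^2+w_-x_-^2$, where $w_+\ne w_-$ if $\beta\neq1$. Moreover $s_t'\to1$ and $s_t''/t\to w''$, uniformly in $x\neq0$.*

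iii) *Let $X$ take finitely many values, with $|X|\le1$ and $R(X)=0$. For every $t\in[0,t_0]$, some $Q\in\partial\rho(s_t(X))$ satisfies $\mathbb E^Q[v(X)]=0$.*

*Proof.* With $a'$, $a''$ and $c$ evaluated at $z_0$, the two terms in (4) give

$$s_t(x)=x+\Big(\frac{a''}{2a'}\,t\,x^2+o(t)\Big)+\Big(\frac{c}{a'}\,t^\kappa\,\Phi(x)+o(t^\kappa)\Big).$$

The function $\Phi$ is strictly convex. If $\kappa<1$, the second bracket dominates. If $\kappa>1$, either we can choose $z_0$ with $a''(z_0)\ne0$ and the first bracket dominates, or $a$ is affine and the first bracket vanishes.

If $\kappa=1$, then $\partial_y^2S(z_0,y)$ equals $a''(y)+c(y)$ for $y<z_0$ and $a''(y)+\beta c(y)$ for $y>z_0$. This gives ii), with $w_+-w_-=(\beta-1)c/(2a')$.

For iii), let $t>0$ and $Y:=z_0+tX$, so that $z_0$ minimises $G_Y$. By Danskin's theorem, the left and right derivatives of $G_Y$ at $z_0$ are the minimum and the maximum of $-c(z_0)t^\kappa\mathbb E^Q[v(X)]$ over the convex set $\partial\rho(s_t(X))$. Zero lies between them. The case $t=0$ follows by taking a cluster point as $t\downarrow0$. ∎

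### 3.2. Losses with three values

Let $A\supseteq B$ be an interior chain. For $\theta\in[0,1]$, let $Z_\theta:=\theta\mathbb 1_A+(1-\theta)\mathbb 1_B$, and put

$$r(\theta):=R(Z_\theta),\qquad m(\theta):=\rho(Z_\theta)=\max_{Q\in\mathcal Q}\ell_Q(\theta),\qquad \ell_Q(\theta):=Q(B)+\theta\,Q(A\setminus B).$$

The function $m$ is convex, and it is affine if and only if the chain is attained. The function $r$ is non-decreasing, 1-Lipschitz, and convex or concave. By (5) it takes values in $(0,1)$. Hence $\theta-r(\theta)$ is non-decreasing and has exactly one zero.

The centred loss $X_\theta:=Z_\theta-r(\theta)$ has values $-r$, $\theta-r$ and $1-r$. For a function $f$, define

$$[f](\theta,r):=f(\theta-r)-(1-\theta)f(-r)-\theta f(1-r).$$

If $f(1-r)>f(-r)$, then

$$f(X_\theta)=f(-r)+\big(f(1-r)-f(-r)\big)Z_{\theta^f},\qquad \theta^f:=\theta+\frac{[f](\theta,r)}{f(1-r)-f(-r)}.\tag{7}$$

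**Lemma 5.** *Let $\theta_0\in(0,1)$. If $[v]$ and $[w]$ are non-zero at $(\theta_0,r(\theta_0))$, then $m$ is affine near $\theta_0$.*

*Proof.* By (7), the equation $\mathbb E^Q[v(X_\theta)]=0$ prescribes the value $\ell_Q(\theta^v)$. Lemma 4 iii), used at $0$ and at $t$, therefore gives supporting lines of $m$ at $\theta$ and at $\theta^{s_t}$ that agree at $\theta^v$.

On a small compact neighbourhood of $\theta_0$, the quantities $|\theta^v-\theta|$ and $|[w]|$ are bounded away from zero, and $\theta^{s_t}-\theta=\gamma_t([w]+o(1))$ uniformly. Fix a small $t>0$. Throughout this neighbourhood, $\theta^{s_t}-\theta$ then has constant sign and is bounded away from zero, and $\theta^v$ lies outside the closed interval between $\theta$ and $\theta^{s_t}$.

The two supporting lines also meet inside that interval, so they coincide. Hence $m$ is affine between $\theta$ and $\theta^{s_t}$. It remains to choose $\theta$ so that $\theta_0$ lies strictly between these two points. ∎

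**Lemma 6 (The exponent).** *We have $\kappa=1$.*

*Proof.* Suppose that $\kappa\ne1$. Then $[w]\ne0$ for $0<\theta<1$, by Lemma 4 i). Further,

$$[v](r,r)=r(1-r)\big(r^{\kappa-1}-\beta(1-r)^{\kappa-1}\big).$$

For small $r$, this is negative if $\kappa>1$ and positive if $\kappa<1$. On $[r,1]$ the function $[v](\cdot,r)$ is convex in the first case and concave in the second, and it vanishes at $1$. So $[v](\theta,r)\ne0$ whenever $r$ is small and $r\le\theta<1$.

Choose a chain with $0<\nu(B)<\nu(A)$ and with $\nu(A)$ so small that this applies to all $r\le r(1)$. Let $\theta_0$ be the zero of $\theta-r(\theta)$. By Lemma 5, $m$ is affine on an open interval containing $[\theta_0,1)$.

On that interval all maximisers give the same masses $q_0,q_1,q_2$ to $A^c$, $A\setminus B$ and $B$. Here $q_0=1-\nu(A)>0$. Also $q_1>0$, since $m$ is convex and $m(1)>m(0)$. Lemma 4 iii) with $t=0$ gives, for $\theta$ near $\theta_0$ and $r=r(\theta)$,

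$$q_1v(\theta-r)=q_0r^\kappa-q_2\beta(1-r)^\kappa.\tag{8}$$

The right-hand side vanishes at $r=\theta_0$ and has positive derivative in $r$. Hence $r-\theta_0$ and $\theta-r$ have the same sign, which is that of their sum $\theta-\theta_0$. Moreover $|r-\theta_0|$ is of order $|\theta-r|^\kappa$.

So $r(\theta)-\theta_0$ has derivative zero at $\theta_0$ if $\kappa>1$, and $\theta-r(\theta)$ does if $\kappa<1$. But a convex or concave function cannot change sign at a point where its derivative is zero. ∎

Thus $v=v_\tau$ with $\tau=\beta/(1+\beta)$. We next show that $\beta\ne1$ restricts the uncertainty set.

**Lemma 7.** *If $\beta\neq1$, then every chain of length two is attained.*

*Proof.* By Lemma 1 it suffices to treat an interior chain. For $\theta,r\in(0,1)$ we compute

$$[v](\theta,r)=(1-\beta)\min\{\theta(1-r),\,r(1-\theta)\}\neq0,$$

$$[w](\theta,r)=-w_-\theta(1-\theta)+(w_+-w_-)\begin{cases}(1-\theta)(r^2-\theta),& r\le\theta,\\ -\theta(1-r)^2,& r\ge\theta.\end{cases}$$

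So $[w](\theta,\cdot)$ is strictly monotone and has at most one zero.

Wherever $m$ is differentiable, Lemma 4 iii) with $t=0$ and (7) give $(1-m)v(-r)+m\,v(1-r)+m'[v]=0$. That is,

$$m'(\theta)=\Psi\big(\theta,r(\theta),m(\theta)\big),\qquad \Psi(\theta,r,m):=\frac{(1-m)r-\beta m(1-r)}{[v](\theta,r)}.\tag{9}$$

The right-hand side is locally Lipschitz in $\theta$. Hence (9) holds on all of $(0,1)$, and $m'$ is locally Lipschitz. It suffices to show that $m''=0$ almost everywhere.

Let $r$ be differentiable at $\theta_0$, with $r(\theta_0)\ne\theta_0$. Then $\Psi$ is smooth near $(\theta_0,r(\theta_0),m(\theta_0))$, and

$$m''(\theta_0)=\Psi_\theta+\Psi_r\,r'(\theta_0)+\Psi_m\Psi.\tag{10}$$

By Lemma 2, there are interior chains converging to ours whose functions $r_n$ and $m_n$ satisfy $r_n(\theta_0)\ne r(\theta_0)$. We have $r_n\to r$ and $m_n\to m$ pointwise. For large $n$ it follows that $[w](\theta_0,r_n(\theta_0))\ne0$, so $m_n$ is affine near $\theta_0$ by Lemma 5. Taking right derivatives in (9) for the $n$-th chain gives

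$$0=\Psi_\theta+\Psi_r\,r_n'(\theta_0+)+\Psi_m\Psi\qquad\text{at }\big(\theta_0,r_n(\theta_0),m_n(\theta_0)\big).$$

The $r_n$ are all convex or all concave, so $r_n'(\theta_0+)\to r'(\theta_0)$ (Rockafellar 1970, Theorem 24.5). Hence (10) vanishes. ∎

### 3.3. Chains of arbitrary length

Lemma 7 makes $\nu$ submodular, but $\mathcal Q$ could still be smaller than the set of probabilities dominated by $\nu$. To exclude this, we consider losses whose values form a tight cluster together with one distant value.

**Lemma 8.** *If $\beta\ne1$, then $\mathcal Q$ is 2-alternating.*

*Proof.* Suppose not, and take a chain $A_1\supseteq\dots\supseteq A_k$ as in Lemma 1. By Lemma 7, $k\ge3$. Define

$$\mathcal U:=\big\{(\nu(A_j)-Q(A_j))_{j\le k}:Q\in\mathcal Q\big\}\subset\mathbb R^k_+,\qquad\Delta(d):=\min_{u\in\mathcal U}u\cdot d.$$

The function $\Delta$ is concave, Lipschitz and positively homogeneous. Its superdifferential $M(d)$ is the set of minimisers. It is positive in the interior of $\mathbb R^k_+$, as $0\notin\mathcal U$. It vanishes on the boundary, as all shorter chains are attained.

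For $d\in\mathbb R_+^k$, let $X_d:=\sum_jd_j\mathbb 1_{A_j}-R(\sum_jd_j\mathbb 1_{A_j})$. Its values $x_0\le\dots\le x_k$ satisfy $x_j-x_{j-1}=d_j$. They are Lipschitz and positively homogeneous in $d$. For a function $f$, put $d^f:=(f(x_j)-f(x_{j-1}))_{j\le k}$, and abbreviate $d^t:=d^{s_t}$. Lemma 4 iii) says that, if $|X_d|\le1$, then for each $t\in[0,t_0]$ some $u\in M(d^t)$ satisfies

$$u\cdot d^v=L(d),\qquad L(d):=v(x_0)+\sum_j\nu(A_j)\,d^v_j.\tag{11}$$

We first assume that $w_-\ne0$. Put $h:=R(\mathbb 1_{A_k})\in(0,1)$ and

$$\lambda:=-w_--(w_+-w_-)(1-h)^2.$$

This vanishes for at most one $h\in(0,1)$. By Lemmas 1 and 2, we may perturb the chain so that $\lambda\ne0$.

Let $\mathbf e_k$ be the last unit vector, and let $K:=\{d\in\mathbb R_+^k:d_j<\eta d_k\text{ for }j<k\}$, with $\eta>0$ small. On the slice $d=(p,1)$ of $K$, the values $x_0,\dots,x_{k-1}$ are near $-h$, and $x_k$ is near $1-h$. Thus $|X_d|\le1$ on the slice, and on $K$ we have

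$$d^v=d+b(d)\,\mathbf e_k,\qquad b(d):=(\beta-1)x_k\ne0.$$

**Part 1: $\partial_k\Delta$ is Lipschitz.** Put $U:=(L-\Delta)/b$ on $K$. It is homogeneous of degree zero and Lipschitz on the slice. By (5), $U(\mathbf e_k)=0$.

Equation (11) with $t=0$ shows that $\partial_k\Delta=U$ at each interior point of $K$ where $\Delta$ is differentiable. The set $M(d)$ is the convex hull of limits of nearby gradients (Rockafellar 1970, Theorem 25.6). So $u_k=U(d)$ for all interior points $d$ of $K$ and all $u\in M(d)$. Whenever $d=(p,1)$ and $d^t$ are interior points of $K$, equation (11) therefore becomes

$$u\cdot d-\Delta(d)=b(d)\big(U(d)-U(d^t)\big)\quad\text{for some }u\in M(d^t).\tag{12}$$

**Part 2: $U$ vanishes.** For almost every $p\in N:=(0,\eta)^{k-1}$, both $\Delta$ and $U$ are differentiable at $d=(p,1)$. At such a point, $d^t=d+t\,d^w+o(t)$, and the vector $u$ in (12) tends to $\nabla\Delta(d)$ as $t\to0$. Since $u\in M(d^t)$, we have $(u-\nabla\Delta(d))\cdot d^t\le0$. Hence

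$$0\le u\cdot d-\Delta(d)\le\big(u-\nabla\Delta(d)\big)\cdot(d-d^t)=o(t).$$

By (12), $\nabla U(d)\cdot d^w=0$. By homogeneity, $p\mapsto U(p,1)$ thus has derivative zero almost everywhere along the Lipschitz vector field with components

$$d^w_j-p_jd^w_k=p_j\lambda_j(p),\qquad\lambda_j(p):=w_-(x_j+x_{j-1})-d^w_k,\qquad j<k.$$

At $p=0$ we have $\lambda_j=-2hw_--w_+(1-h)^2+w_-h^2=\lambda$. For small $\eta$, all $\lambda_j$ therefore have the sign of $\lambda$ on $N$ and are bounded away from zero. In one direction of time, the flow of the field maps $N$ into itself and drives every point to $0$.

The flow maps are bi-Lipschitz, so preimages of null sets are null. By Fubini's theorem, along almost every orbit the Lipschitz function $U$ has derivative zero at almost every time. It is then constant along the orbit, with value $U(\mathbf e_k)=0$. By continuity, $U=0$ on $K$.

**Part 3: the contradiction.** As $\partial_k\Delta=0$, we can write $\Delta(p,d_k)=\Delta_0(p)$ on $K$. The function $\Delta_0$ is continuous, concave and positively homogeneous on $\mathbb R_+^{k-1}$. It is positive in the interior and zero on the boundary.

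Let $\Sigma:=\{p\ge0:\sum_jp_j=\eta/2\}$. For $d=(p,1)$, let $p^t$ denote the first $k-1$ coordinates of $d^t$. By Lemma 4 ii), we can fix $t>0$ so small that $s_t$ is strictly increasing, $s_t$ is strictly convex or strictly concave on $[-1,0]$, and $d^t\in K$ for all $p\in\Sigma$.

For $p$ in the relative interior of $\Sigma$, equation (12) now shows that $M(d)$ and $M(d^t)$ intersect. Hence

$$\Delta_0(p+p^t)=\Delta_0(p)+\Delta_0(p^t).\tag{13}$$

Let $\hat p$ and $\Gamma(p)$ be the multiples of $p^t$ and of $p+p^t$ that lie in $\Sigma$. The map $\Gamma:\Sigma\to\Sigma$ is continuous and sends each face into itself. It is therefore onto, by a standard consequence of Brouwer's theorem.

Let $p^*$ be an extreme point of the set of maximisers of $\Delta_0$ on $\Sigma$, and write $p^*=\Gamma(p)$. Both $p^*$ and $p$ lie in the relative interior of $\Sigma$. The point $p^*$ is a strict convex combination of $p$ and $\hat p$. By (13), $\Delta_0(p^*)$ is the same combination of $\Delta_0(p)$ and $\Delta_0(\hat p)$. So $p$ and $\hat p$ are maximisers, and extremality gives $p=\hat p$.

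This means that $s_t$ has equal difference quotients on $[x_0,x_1]$ and $[x_1,x_2]$. As $k\ge3$, both intervals lie in $[-1,0]$, which contradicts the choice of $t$.

**Part 4: the case $w_-=0$.** Here $w_+\ne0$. We work near $\mathbf e_1$, with $d=(1,p)$ and $h:=R(\mathbb 1_{A_1})\in(0,1)$. Now $x_0$ is near $-h$, the values $x_1,\dots,x_k$ are near $1-h$, and $d^v=\beta d+(\beta-1)x_0\mathbf e_1$.

After dividing (11) by $\beta$, Part 1 applies with the first coordinate in place of the last. In Part 2 we get $\lambda_j=w_+(x_j+x_{j-1})-d_1^w$ for $j>1$, which equals $w_+(1-h^2)\neq0$ at $p=0$. Part 3 then applies with the strict convexity or concavity of $s_t$ on $[0,1]$ and the points $x_1,x_2,x_3$. ∎

### 3.4. The characterisation

**Theorem 1 (Coherent REFs).** *Let $\mathcal Q$ be an uncertainty set and $R$ a coherent risk measure. The following are equivalent.*

i) *There is a scoring function $S$, regular on some interval $I$, such that $\overline R^S(Y)=\{R(Y)\}$ for all $I$-valued $Y$.*

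ii) *$R=\overline e_\tau$, where either $\tau=\frac12$, or $\tau\in(\frac12,1)$ and $\mathcal Q$ is 2-alternating.*

*If $\mathcal Q$ is not a singleton, then $y\mapsto S(y,y)$ is strictly increasing on $I$ for every $S$ as in i).*

*Proof.* Proposition 1 shows that ii) implies i). Assume i), so that Assumption 1 holds, and normalise $R$ and $S$ as in Lemma 3. By Lemma 6, $v=v_\tau$ with $\tau=\beta/(1+\beta)$.

**Part 1: $R=\overline e_\tau$.** Let $X$ take finitely many values, with $|X|\le1$ and $R(X)=0$. Lemma 4 iii) gives $Q\in\partial\rho(X)$ with $\mathbb E^Q[v(X)]=0$.

We claim that $Q\in\partial\rho(v(X))$. For $\beta=1$ this is trivial. For $\beta\ne1$, the chain of upper level sets of $X$ is attained by Lemma 8. Every element of $\partial\rho(X)$ must then attain it, and the claim follows because $v$ is increasing.

So $\rho(v(X))=0$, that is, $\overline e_\tau(X)=0$. Translation invariance, homogeneity and uniform approximation give $R=\overline e_\tau$ on $\mathcal L^\infty$.

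**Part 2: no reflection was made.** Otherwise $R$ is concave and $\mathcal Q$ is not a singleton. If $\beta=1$, then $\rho=R$ is linear, a contradiction. So let $\beta\ne1$.

Fix an event $A$ with $0<\nu(A)<1$, and let $W\in\mathcal L^\infty$. For small $\delta>0$, both variables

$$V^\pm:=\mathbb 1_A\pm\delta W-\rho(\mathbb 1_A\pm\delta W)$$

are positive on $A$ and negative on $A^c$. Hence $X^\pm:=v^{-1}(V^\pm)$ satisfy $R(X^\pm)=0$ and $v(X^++X^-)=V^++V^-$. Concavity gives $R(X^++X^-)\ge0$, that is, $\rho(V^++V^-)\ge0$. Thus

$$\rho(\mathbb 1_A+\delta W)+\rho(\mathbb 1_A-\delta W)\le2\nu(A).$$

It follows that $\mathbb E^Q[W]\le\mathbb E^{Q'}[W]$ for all $Q,Q'\in\partial\rho(\mathbb 1_A)$ and all $W$. So $\partial\rho(\mathbb 1_A)$ consists of a single measure $Q_A$. Since chains are attained, $Q_A=Q_B$ for every interior chain $A\supseteq B$.

Partition $\Omega$ into finitely many events $C_i$ with $\nu(C_i\cup C_j)<1$ for all $i,j$. All $C_i$ with $\nu(C_i)>0$ then share the same $Q_{C_i}$, so $\sum_i\nu(C_i)=1$. Every $Q\in\mathcal Q$ therefore satisfies $Q(C_i)=\nu(C_i)$ for all $i$ and equals this common measure. This is again a contradiction.

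So $R$ is the original convex risk measure, and (6) gives the last sentence of the theorem.

**Part 3: $\beta\ge1$.** Let $\beta\ne1$, and take a chain with $0<\nu(B)<\nu(A)<1$. It is attained, so (8) holds on $(0,1)$ with $\kappa=1$ and $q_0,q_1,q_2>0$. Thus $r$ is piecewise affine. Its slopes to the left and to the right of the zero of $\theta-r(\theta)$ are

$$\frac{q_1}{q_0+q_1+\beta q_2}\qquad\text{and}\qquad\frac{\beta q_1}{q_0+\beta q_1+\beta q_2}.\tag{14}$$

The second minus the first has the sign of $\beta-1$. Since $r$ is convex, $\beta>1$. Together with Lemma 8, this proves ii). ∎

Scores are customarily normalised by $S(y,y)=0$. By Theorem 1, no regular score with this normalisation has a coherent REF once there is any uncertainty. The theorem also settles two further questions.

**Corollary 1 (Interchange and Expected Shortfall).**

i) *Let $\tau\in(\frac12,1)$. The operations in (1) can be interchanged for all losses, for some regular strictly consistent score of $e_\tau$, if and only if $\mathcal Q$ is 2-alternating.*

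ii) *A comonotonic additive coherent risk measure $R$, such as Expected Shortfall, is the REF of a regular score if and only if $R=\rho$.*

*Proof.* For i), apply Theorem 1 and Proposition 1, noting that $\overline e_\tau(\mathbb 1_A)>\rho(\mathbb 1_A)$ when $0<\nu(A)<1$. For ii), comonotonic additivity makes $r$ affine, so (14) forces $\beta=1$. The converse is Proposition 1. ∎

## 4. Monotone robust elicitable functionals

Value-at-Risk is not convex, so for a robust quantile the relevant axiom is monotonicity. We study it for the following class of normalised scores. It contains the continuous mixtures, with a density, of the elementary scores of Ehm et al. (2016).

**Definition 5 (Standard score).** A continuous scoring function is **standard** if $S(z,y)=\int_z^yV(\xi,y)\,d\xi$, where $V$ is locally integrable in $\xi$, non-decreasing in $y$, non-negative for $y>\xi$, and non-positive for $y<\xi$.

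The REF may be set-valued. We call it **monotone** if $Y\le Y'$, $z\in\overline R^S(Y)$ and $z'\in\overline R^S(Y')$ imply $z\wedge z'\in\overline R^S(Y)$ and $z\vee z'\in\overline R^S(Y')$. For unique minimisers this is the usual notion.

The proof below uses the comparative statics of Topkis (1978). Its last step is the fact that submodular, homogeneous and translation invariant functionals are Choquet integrals, which is due to Chateauneuf and Cornet (2018); see also Wang and Yu (2026).

**Theorem 2 (Monotone REFs).** *For an uncertainty set $\mathcal Q$, the following are equivalent.*

i) *$\mathcal Q$ is 2-alternating.*

ii) *The REF of every standard score is monotone.*

iii) *For every $\alpha\in(0,1)$, the REF of the pinball loss $\alpha(y-z)_++(1-\alpha)(y-z)_-$ has a monotone selection.*

*Proof.* **i) implies ii).** Let $Y\le Y'$. It suffices to show that $G_Y-G_{Y'}$ is non-decreasing. Indeed, for minimisers $z>z'$ this gives $G_Y(z')+G_{Y'}(z)\le G_Y(z)+G_{Y'}(z')$, so $z'$ minimises $G_Y$ and $z$ minimises $G_{Y'}$.

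By uniform approximation, we may assume that $Y$ and $Y'$ take values in a finite set $F$. Then $G_Y$ is absolutely continuous. For almost every $z\notin F$, we have $G_Y'(z)=-\mathbb E^Q[V(z,Y)]$ for every $Q\in\partial\rho(S(z,Y))$, and likewise for $Y'$. Fix such a $z$.

The function $S(z,\cdot)$ is non-increasing to the left of $z$ and non-decreasing to the right. We can therefore list $F$ in order of decreasing score, with the points above $z$ appearing in decreasing order and those below $z$ in increasing order. Let $F_i$ be the set of the first $i$ points, and put

$$A_i:=\{Y\in F_i,\ Y>z\},\qquad B_i:=\{Y\in F_i,\ Y<z\}.$$

Define $A_i'$ and $B_i'$ in the same way from $Y'$. Then $A_i\subseteq A_i'$ and $B_i\supseteq B_i'$.

Let $Q$ attain the chain formed by the events $A_i\cup B_i$, and let $Q'$ attain the one formed by the events $A_i'\cup B_i'$. Then $Q\in\partial\rho(S(z,Y))$ and $Q'\in\partial\rho(S(z,Y'))$. Only one of $A_i$ and $B_i$ changes at each step, so $Q(A_j)=T_j(A,B)$, where

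$$\begin{aligned}T_j(A,B)&:=\sum_{i\le j}\big[\nu(A_i\cup B_i)-\nu(A_{i-1}\cup B_i)\big]\\&\;=\nu(A_j\cup B_j)-\sum_{i\le j}\big[\nu(A_{i-1}\cup B_i)-\nu(A_{i-1}\cup B_{i-1})\big].\end{aligned}$$

Since $\nu$ is monotone and submodular, the first line gives $T_j(A,B)\le T_j(A,B')$, and the second gives $T_j(A,B')\le T_j(A',B')$. Hence $Q(A_j)\le Q'(A_j')$. Symmetrically, $Q(B_j)\ge Q'(B_j')$.

So the law of $Y'$ under $Q'$ stochastically dominates that of $Y$ under $Q$. As $V(z,\cdot)$ is non-decreasing, $G_Y'(z)\ge G_{Y'}'(z)$.

**ii) implies iii).** Select the smallest minimiser.

**iii) implies i).** Fix a finite partition of $\Omega$ and regard $\rho$ as a convex function on $\mathbb R^n$. Let $X'\le X$ be points of differentiability with $X_i'=X_i$. We claim that

$$\partial_i\rho(X')\ge\partial_i\rho(X).\tag{15}$$

After adding a constant, both vectors are positive. If (15) fails, choose $\alpha$ with $\partial_i\rho(X')<1-\alpha<\partial_i\rho(X)$. Put $Y_i:=X_i/\alpha$ and $Y_j:=-X_j/(1-\alpha)$ for $j\ne i$, and define $Y'$ from $X'$ in the same way.

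Then $Y\le Y'$, and the pinball losses at $z=0$ are $X$ and $X'$. Hence

$$G_Y'(0)=1-\alpha-\partial_i\rho(X)<0<1-\alpha-\partial_i\rho(X')=G_{Y'}'(0).$$

By convexity, all minimisers for $Y$ are positive and all minimisers for $Y'$ are negative. This contradicts iii).

Integrating (15) along almost every pair of parallel lines, and using continuity, shows that $\rho$ has decreasing differences. It is therefore submodular on $\mathbb R^n$. Given a chain, apply this to $Z:=\sum_{j\ge1}\mathbb 1_{A_j}$ and the constant $1$. Since $Z\wedge1=\mathbb 1_{A_1}$ and $Z\vee1=1+\sum_{j\ge2}\mathbb 1_{A_j}$, we get

$$\rho(Z)\ge\nu(A_1)+\rho\Big(\sum_{j\ge2}\mathbb 1_{A_j}\Big).$$

Induction and subadditivity give (3). ∎

## 5. Application to Kullback-Leibler uncertainty

We return to the sets $\mathcal Q_\varepsilon:=\{Q:D_{KL}(Q\,\|\,\mathbb P)\le\varepsilon\}$ of Miao and Pesenti (2024). The first consequence holds for a wider class of divergences.

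**Corollary 2 (Divergence balls).** *Let $\phi:[0,\infty)\to\mathbb R$ be continuous, strictly convex and superlinear, with $\phi(1)=0$. Let $\mathcal Q=\{Q\ll\mathbb P:\mathbb E[\phi(dQ/d\mathbb P)]\le\varepsilon\}$ with $\varepsilon>0$. Then $\rho$ is the only coherent REF of a regular score. For $\mathcal Q_\varepsilon$, it is the entropic Value-at-Risk of Ahmadi-Javid (2012).*

*Proof.* Let $0<\nu(A)<1$. A maximiser of $Q(A)$ has a density that is constant on $A$ and on $A^c$. Otherwise, averaging the density on these two events would leave slack in the constraint, and mixing with $\mathbb P(\cdot\mid A)$ would increase $Q(A)$.

A measure attaining an interior chain $A\supseteq B$ with $\mathbb P(A\setminus B)>0$ must therefore equal $\mathbb P$. But $\nu(A)>\mathbb P(A)$. So $\mathcal Q$ is not 2-alternating, and Theorem 1 applies. ∎

Theorem 2 now shows that some robust quantile over $\mathcal Q_\varepsilon$ is not monotone. In fact, monotonicity fails at every level and for every homogeneity degree. On positive arguments, the homogeneous scores for the mean, Value-at-Risk and expectiles have the form

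$$S(z,y)=\int_z^yc(\xi)\,v(y-\xi)\,d\xi,\qquad v(x)=|x|^\kappa\big(\beta\mathbb 1_{\{x>0\}}-\mathbb 1_{\{x<0\}}\big),\tag{16}$$

with $\kappa=0$ for Value-at-Risk and $\kappa=1$ otherwise.

**Proposition 2 (Failure of monotonicity).** *Let $\mathcal Q=\mathcal Q_\varepsilon$ with $\varepsilon>0$. Let $S$ be given by (16), with $c$ continuous and positive, $\beta>0$ and $\kappa\ge0$. Then there are losses $Y\le Y'$ such that every element of $\overline R^S(Y')$ is smaller than every element of $\overline R^S(Y)$.*

*Proof.* Fix interior points $z<y^*$ of $\mathsf A$, and $\sigma>0$ with $\sigma^{\kappa+1}<\beta$. Put $q^*:=\sigma^\kappa/(\beta+\sigma^\kappa)$, and choose an event $A$ with $p:=\mathbb P(A)<q^*<\nu(A)$. For small $\delta>0$, let $Y$ equal $z+\delta$ on $A$ and $z-\sigma\delta$ on $A^c$.

The score $S(z,Y)$ is $O(\delta^{\kappa+1})$ and is strictly larger on $A$ than on $A^c$. Take $Q$ with $Q(A)=\nu(A)$. Then $G_Y\ge\mathbb E^Q[S(\cdot,Y)]$, with equality near $z$. Since $\nu(A)>q^*$, we have $\mathbb E^Q[v(Y-z)]>0$. So $\mathbb E^Q[S(\cdot,Y)]$ is strictly decreasing up to a point beyond $z$, and all minimisers of $G_Y$ exceed $z$.

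Now raise $Y$ to $y^*$ on an event $C\subset A$ with $\log(1/\mathbb P(C))=\delta^{-\kappa-1/2}$, and call the result $Y'$. For small $\delta$ we have $\varepsilon<\log(1/\mathbb P(C))$. The maximiser $Q'$ of $\mathbb E^Q[S(z,Y')]$ then has density proportional to $e^{\eta S(z,Y')}$ for some $\eta\ge0$ (Miao and Pesenti 2024, Theorem 1).

The entropy inequality gives $Q'(C)\log(1/\mathbb P(C))\le\varepsilon+\log2$, so $Q'(C)=O(\delta^{\kappa+1/2})$. In particular, for small $\delta$,

$$1\ge\frac{Q'(C)}{Q'(C^c)}\ge\mathbb P(C)\exp\Big(\eta\big(S(z,y^*)-O(\delta^{\kappa+1})\big)\Big).$$

Hence $\eta=O(\delta^{-\kappa-1/2})$, and $\eta S(z,Y')=O(\delta^{1/2})$ outside $C$. As $\delta\to0$, it follows that $Q'(A\setminus C)\to p$ and

$$\delta^{-\kappa}\,\mathbb E^{Q'}[v(Y'-z)]\to p\beta-(1-p)\sigma^\kappa<0.$$

So $\mathbb E^{Q'}[S(\cdot,Y')]$ is strictly increasing to the right of $z$. It is a lower bound for $G_{Y'}$ and agrees with it at $z$. All minimisers of $G_{Y'}$ are therefore at most $z$. ∎

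In this construction, a rare catastrophe absorbs almost the whole divergence budget. Ordinary losses are then no longer stressed, and the robust prediction falls. The next example removes the effect by giving each event its own budget.

**Example 1 (Eventwise KL constraints).** Let $\mathrm{kl}(q,p)$ be the KL divergence between Bernoulli laws, and put $g_\varepsilon(p):=\max\{q:\mathrm{kl}(q,p)\le\varepsilon\}$. This is a continuous distortion, and it is concave because $\mathrm{kl}$ is jointly convex. The upper probability of $\mathcal Q_\varepsilon$ is $g_\varepsilon\circ\mathbb P$. Hence

$$\{Q:\mathrm{kl}(Q(A),\mathbb P(A))\le\varepsilon\text{ for all }A\in\mathfrak F\}=\{Q:Q\le g_\varepsilon\circ\mathbb P\}$$

is the smallest 2-alternating set that contains $\mathcal Q_\varepsilon$. It has the same worst-case probabilities as the ball, and thus the same worst-case Value-at-Risk. Over this set the REF of every standard score is monotone, and every worst-case expectile with $\tau\ge\frac12$ is a coherent REF.

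## 6. Conclusion

Among regular scoring functions, the coherent REFs are the worst-case mean and, for 2-alternating uncertainty sets only, the worst-case expectiles. Those sets are also exactly the ones for which all standard REFs are monotone. A KL ball is not among them, but its eventwise enlargement is.

The results have three limits. Theorem 1 assumes local smoothness of the score, which the classical theorem for a single measure does not need. Its proof relies on positive homogeneity and does not describe convex REFs in general. Finally, $\mathcal Q$ is a fixed set of measures on $\Omega$, so neighbourhoods that move with the loss, such as Wasserstein balls around its law, are not covered.
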